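# Multigrid methods for pointwise convex constraints in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the monotone multigrid V-cycle on uniformly refined planar meshes for the minimization of a strongly convex functional with Lipschitz derivative. The unknown is vector-valued, and its value at each node is confined to a closed convex set. If the constraints have a strictly feasible point, we prove that the energy error after $n$ cycles with $J$ levels is at most $CJ^3/n$. The constant depends on the initial error and on the energy and margin of that point, but not otherwise on the convex sets. The exponent of $n$ is sharp. For every compact convex body with smooth boundary in $\mathbf R^m$, $m\ge2$, we give problems with smooth data, natural boundary conditions and contact everywhere, whose worst-case error is at least $c/(J^6n)$ for $1\le n\le cJ^{-6}h^{-2}$, where $h$ is the mesh size. For these problems, reaching an energy error of order $h^2$ can take as many cycles as the Gauss–Seidel method takes sweeps, up to powers of $J$.

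**Keywords:** variational inequalities, monotone multigrid methods, pointwise convex constraints, sublinear convergence, lower bounds

**AMS subject classification:** 65N55, 65N30, 65K15

## 1 Introduction

The convergence theory of multigrid methods for variational inequalities concerns mostly scalar functions lying between one or two obstacles. The monotone method goes back to Mandel [9], and its asymptotic rate was estimated by Kornhuber [7]. Global rates were obtained by Badea, Tai and Wang [3] for two levels, and by Tai [13] for a constraint decomposition method. A survey is given in [5].

For the V-cycle with $J$ levels, two obstacles and a quadratic functional in the plane, Badea [2] proved the global rate $1-1/(1+CJ^3)$. Park [12] has recently obtained sharp mesh-dependent bounds for the contraction factors in quadratic obstacle problems.

Less is known for vector-valued unknowns. Kornhuber and Krause [8] pointed out that varying normals require special care in Signorini's problem. Gräser and Sander [6] proved global convergence of a truncated Newton multigrid method for general nodal convex sets, without a rate.

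Our question comes from the Appendix of [2]. The earlier paper [1] had stated a multilevel estimate for all convex sets with a certain locality property. The Appendix reports that the proof fails for more than two levels, and the results of [2] are restricted to two obstacles. The sets with that property are exactly those of the form
$$K=\{v:\ v(x)\in Q(x)\text{ at every node }x\},$$
with closed convex sets $Q(x)\subset\mathbf R^m$ (see Section 5). For $m=1$ they are two-obstacle sets. For $m\ge2$ they include $|v|\le1$ and contact conditions on curved boundaries. *How fast does the V-cycle converge on this whole class?*

We answer this question in two space dimensions, up to powers of $J$, for strongly convex functionals with Lipschitz derivative and exactly solved local problems. Let $E_n$ be the energy error after $n$ cycles.

- If $K$ has a strictly feasible point, then $E_n\le CJ^3/n$ (Theorem 3.1). The constant depends on $E_0$ and on the energy and margin of this point. No regularity of the sets $Q(x)$, or of their dependence on $x$, is needed.
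- If $Q(x)=Q$ is any smooth compact convex body and $m\ge2$, there are smooth problems, with natural boundary conditions and contact everywhere, for which
$$\frac{c}{J^6n}\le\sup_{E_0\le1}E_n\le\frac{CJ^3}{n},\qquad 1\le n\le cJ^{-6}h^{-2}$$
(Theorem 4.1).

Thus, under strict feasibility, any fixed accuracy is reached in $O(J^3)$ cycles. However, no linear rate with polynomial dependence on $J$ holds on this class, and the slow convergence is already present far above the discretization error.

Rates of order $1/n$ are familiar for block descent and Schwarz methods [4], [11], and abstract conditions for sublinear convergence are given in [12]. The difficulty here is the constant, since the obvious feasible decomposition uses only the finest level and costs a factor $h^{-2}$. To our knowledge, neither a rate with logarithmic mesh dependence nor a matching lower bound has been proved for this class.

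Section 2 contains an abstract estimate for one cycle. In Section 3 we construct the multilevel decomposition and prove the upper bound. Section 4 is devoted to the lower bound. In the Appendix, Section 5, we return to the class of sets in [1] and show that strict feasibility cannot be omitted.

## 2 Abstract convergence estimate

Let $V$ be a Hilbert space and $K\subset V$ a nonempty closed convex set. Let $F:V\to\mathbf R$ be differentiable, and assume that there are $\alpha,\beta>0$ such that, for all $v,w\in V$,
$$\alpha\|v-w\|^2\le\langle F'(v)-F'(w),v-w\rangle,\qquad \|F'(v)-F'(w)\|_{V'}\le\beta\|v-w\|.\tag{2.1}$$
This is the case $p=q=2$ of [2], with global constants. It implies
$$F(v)\ge F(w)+\langle F'(w),v-w\rangle+\tfrac\alpha2\|v-w\|^2.\tag{2.2}$$
Hence $F$ has a unique minimizer $u$ on $K$, and
$$\tfrac\alpha2\|v-u\|^2\le F(v)-F(u),\qquad v\in K.\tag{2.3}$$

A cycle starts from $y_0\in K$. At step $s=1,\dots,S$, we are given a closed convex set $K_s$, which may depend on the previous steps, with $0\in K_s$ and $y_{s-1}+K_s\subset K$. We let $w_s$ minimize $F(y_{s-1}+\cdot)$ on $K_s$, and put $y_s=y_{s-1}+w_s$. We write $D=F(y_0)-F(y_S)$.

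The following lemma is a variant of the usual subspace correction argument [14], [2]. Summation by parts takes the place of the strengthened Cauchy–Schwarz inequality.

**Lemma 2.1.** *We have*
$$\sum_s\|w_s\|^2\le 2D/\alpha.\tag{2.4}$$
*Moreover, let $v=\sum_su_s$ with $u_s\in K_s$, and put $R_s=\sum_{t\ge s}u_t$. If*
$$\sum_s\|R_s\|^2\le C_1(\|v\|^2+D)$$
*with $C_1\ge1$, then $F(y_0)-F(y_0+v)\le CC_1D$, where $C$ depends only on $\alpha$ and $\beta$.*

*Proof.* By optimality, $\langle F'(y_s),w-w_s\rangle\ge0$ for $w\in K_s$. By (2.2),
$$F(y_{s-1})-F(y_s)\ge-\langle F'(y_s),w_s\rangle+\tfrac\alpha2\|w_s\|^2.$$
The choice $w=0$ gives (2.4). The choice $w=u_s$ gives $-\sum_s\langle F'(y_s),u_s\rangle\le D$. Therefore
$$\begin{aligned}F(y_0)-F(y_0+v)+\tfrac\alpha2\|v\|^2&\le-\langle F'(y_0),v\rangle\\&=-\sum_s\langle F'(y_s),u_s\rangle+\sum_s\langle F'(y_s)-F'(y_{s-1}),R_s\rangle\\&\le D+\beta(2C_1D/\alpha)^{1/2}(\|v\|+D^{1/2}).\end{aligned}$$
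Young's inequality completes the proof. □

## 3 Multigrid methods for pointwise constraints

Let $\Omega\subset\mathbf R^2$ be a bounded Lipschitz polygonal domain with a conforming triangulation $\mathcal T_1$. The meshes $\mathcal T_2,\dots,\mathcal T_J$, $J\ge2$, are obtained by repeatedly dividing each triangle into four congruent ones. We write $h_j=2^{-j}$ and $h=h_J$. The Dirichlet boundary $\Gamma_D$ is a possibly empty union of closed boundary edges of $\mathcal T_1$.

Let $\bar N_j$ be the set of nodes of $\mathcal T_j$, and $N_j=\bar N_j\setminus\Gamma_D$. We denote by $\phi_{jz}$ the nodal basis function at $z$, by $\omega_{jz}$ its support, and by $L_j$ the nodal interpolation operator. The space $V_j$ consists of the functions $\sum_{z\in N_j}\xi_z\phi_{jz}$ with $\xi_z\in\mathbf R^m$.

As in [2], we split $N_j$ into $I$ colors $N_{ji}$, with $I$ independent of $j$, so that adjacent nodes have different colors. The subspace of $V_j$ associated with $N_{ji}$ is $V_{ji}$.

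The norms of $L^2$ and $H^1$ are $\|\cdot\|_0$ and $\|\cdot\|_1$, and $(\cdot,\cdot)_1$ is the scalar product of $H^1$. We put $[w]_j^2=\sum_{z\in N_j}|w(z)|^2$ and $\operatorname{osc}_Av=\operatorname{diam}v(A)$. The closed ball of $\mathbf R^m$ with center $q$ and radius $r$ is $B(q,r)$. In this section, $c$ and $C$ are positive constants depending only on $\mathcal T_1$, $I$, $m$, $\alpha$ and $\beta$.

By scaling,
$$\begin{gathered}ch_j[w]_j\le\|w\|_0\le Ch_j[w]_j,\qquad\|w\|_1\le C[w]_j\qquad(w\in V_j),\\ \|w\|_\infty\le[w]_j\le C\|w\|_1\qquad(w\in V_{ji}).\end{gathered}\tag{3.1}$$
We also use the discrete Sobolev inequality (see [15, Chapter 4]): for $v\in V_J$, $j\le J$ and $\tau\in\mathcal T_j$,
$$(\operatorname{osc}_\tau v)^2\le CJ\int_\tau|\nabla v|^2,\qquad\|v\|_\infty^2\le CJ\|v\|_1^2.\tag{3.2}$$

Let $F$ satisfy (2.1) on $V=V_J$ with the norm $\|\cdot\|_1$. Given nonempty closed convex sets $Q(x)\subset\mathbf R^m$, we minimize $F$ on
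$$K=\{v\in V_J:\ v(x)\in Q(x)\text{ for all }x\in N_J\}.\tag{3.3}$$

**Algorithm 3.1.** *Let $u^0\in K$. Given $u^n$, set $y=u^n$. For $j=J,\dots,1$ and, on each level, for $i=1,\dots,I$, compute the minimizer $w_{ji}$ of $F(y+w)$ on*
$$K_{ji}=\{w\in V_{ji}:\ w(z)\in Q_j(z)\text{ for all }z\in N_{ji}\},$$
*and replace $y$ by $y+w_{ji}$. The final value of $y$ is $u^{n+1}$. The local sets are either the exact ones,*
$$Q_j(z)=\{\xi\in\mathbf R^m:\ y+\xi\phi_{jz}\in K\},\tag{E}$$
*or the restricted ones, defined with $w_j=\sum_iw_{ji}$ by*
$$Q_J(z)=Q(z)-u^n(z),\qquad Q_j(z)=\bigcap_{z'\in N_{j+1}\cap\omega_{jz}}\big(Q_{j+1}(z')-w_{j+1}(z')\big).\tag{R}$$

This is Algorithm 2.1 of [2]. The choice (E) corresponds to Definition 5.1 there. For intervals, (R) is the restriction of obstacles in (3.14)–(3.15) of [2], except that Dirichlet nodes impose no constraint here. All our results hold for both choices. We write
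$$E_n=F(u^n)-F(u),\qquad D_n=E_n-E_{n+1}.$$

In both cases $0\in K_{ji}$ and $y+K_{ji}\subset K$. For (E), the reason is that the sets $\{\phi_{jz}>0\}$, $z\in N_{ji}$, are disjoint. For (R), let $w\in V_j$ have its nodal values in the sets $Q_j(z)$. By convexity, $w_{j+1}+w$ has its nodal values in the sets $Q_{j+1}(z')$, and we conclude by induction.

Let $P_j(z)$ be the set of points whose geodesic distance in $\bar\Omega$ from $z\in\bar N_j$ is at most twice the largest diameter of a triangle of $\mathcal T_j$. This patch is connected and contains $\omega_{jz}$. Also, $P_{j+1}(z')\subset P_j(z)$ for $z'\in\bar N_{j+1}\cap\omega_{jz}$. Each patch meets at most $C$ triangles of $\mathcal T_j$, and each such triangle meets at most $C$ patches of level $j$. We put
$$\lambda_J(z)=0,\qquad\lambda_j(z)=\sum_{k=j}^J\sum_{i=1}^I\max_{P_j(z)}|w_{ki}|\quad(j<J).$$

For each $z\in N_j$, there is a finite family of pairs $(x,p)$ such that
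$$Q_j(z)\supset\bigcap_{(x,p)}(Q(x)-p),\qquad x\in N_J\cap P_j(z),\quad p\in Q(x),\quad|p-u^n(x)|\le\lambda_j(z).\tag{3.4}$$
For $j=J$, we take the single pair $(z,u^n(z))$. For $j<J$ and (E), we take the pairs $(x,y(x))$ with $x\in N_J\cap\omega_{jz}$. For $j<J$ and (R), unrolling the recursion gives equality in (3.4), with $p=u^n(x)+\sum_{k>j}w_k(z_k)$. Here $z=z_j,z_{j+1},\dots,z_J=x$ runs over the chains with $z_{k+1}\in N_{k+1}\cap\omega_{kz_k}$, and $p\in Q(x)$ because $0\in Q_j(z)$.

The decompositions in [13], [1] and [2] use a nonlinear interpolation operator based on the order of $\mathbf R$. We replace it by a map defined on sets of values.

**Definition 3.1.** *Let $w\in K$, $v\in V_J$ and $\Lambda\ge1$. A $\Lambda$-shrinking map for $(w,v)$ assigns a vector $T(Y)\in\mathbf R^m$ to each nonempty compact set $Y\subset\mathbf R^m$, in such a way that:*

*(T1) if $x\in\bar N_J$ and $v(x)\in Y$, then $|T(Y)-v(x)|\le\Lambda\operatorname{diam}Y$;*

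*(T2) if $x\in N_J$, $p\in Q(x)$ and $B(v(x),|p-w(x)|)\subset Y'\subset Y$, then*
$$p+T(Y')\in Q(x)\quad\text{and}\quad p+T(Y')-T(Y)\in Q(x).$$

The last condition makes the *difference* of two successive coarse approximations feasible. This is what is needed when there are more than two levels.

**Proposition 3.1.** *If there is a $\Lambda$-shrinking map for $(u^n,v)$, then*
$$F(u^n)-F(u^n+v)\le C\Lambda^2J^2D_n.$$

*Proof.* *Step 1. Decomposition.* For $z\in\bar N_j$, define
$$Y_J(z)=\{v(z)\},\qquad Y_j(z)=v(P_j(z))+B(0,\lambda_j(z))\quad(j<J).$$
Then $Y_{j+1}(z')\subset Y_j(z)$ whenever $z'\in\omega_{jz}$. Let $v_0=0$, and define $v_j\in V_j$ by $v_j(z)=T(Y_j(z))$ for $z\in N_j$. With $d_j(z)=\operatorname{diam}Y_j(z)$, we have
$$|v_j(z)-v(z)|\le\Lambda d_j(z),\qquad z\in\bar N_j.\tag{3.5}$$
This follows from (T1) for $z\in N_j$, and both functions vanish at the Dirichlet nodes. In particular, $v_J=v$.

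For $z'\in N_j$, the vector $(v_j-v_{j-1})(z')$ is a convex combination of $T(Y_j(z'))$ and of the vectors $T(Y_j(z'))-T(Y_{j-1}(z))$ with $z'\in\omega_{j-1,z}$. For each pair $(x,p)$ associated with $z'$ in (3.4), the ball $B(v(x),|p-u^n(x)|)$ lies in $Y_j(z')$. Hence (T2) gives $(v_j-v_{j-1})(z')\in Q_j(z')$.

Let $u_{ji}\in V_{ji}$ agree with $v_j-v_{j-1}$ on $N_{ji}$. Then $u_{ji}\in K_{ji}$ and $v=\sum_{j,i}u_{ji}$.

*Step 2. Size of the sets.* We claim that, for each $j$,
$$\sum_{z\in\bar N_j}d_j(z)^2\le CJ(\|v\|_1^2+D_n).\tag{3.6}$$
Since $P_j(z)$ is connected, the oscillation of $v$ on it is at most the sum of its oscillations on the triangles of $\mathcal T_j$ that meet it. By (3.2), these terms contribute at most $CJ\|v\|_1^2$. For $k\ge j$, the maximum of $|w_{ki}|$ on a triangle of $\mathcal T_j$ is attained at a node of $\mathcal T_k$. Therefore, by (3.1) and (2.4),
$$\sum_z\lambda_j(z)^2\le IJ\sum_{k\ge j}\sum_i\sum_z\max_{P_j(z)}|w_{ki}|^2\le CJ\sum_{k,i}[w_{ki}]_k^2\le CJD_n.$$
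This proves (3.6).

*Step 3. Remainders.* The remainder of Lemma 2.1 at step $(j,i)$ is $R_{ji}=v_{j-1}+\sum_{l\ge i}u_{jl}\in V_j$. At each node of $\mathcal T_j$, it has the value of either $v_j$ or $v_{j-1}$.

Let $j\ge2$ and $\tau\in\mathcal T_{j-1}$, and let $d(\tau)$ be the maximum of $d_{j-1}$ over the vertices of $\tau$. Then $\operatorname{osc}_\tau v\le d(\tau)$, and $d_j\le d(\tau)$ on $\bar N_j\cap\tau$. By (3.5), both $\max_\tau|R_{ji}-v|$ and $\operatorname{osc}_\tau R_{ji}$ are at most $C\Lambda d(\tau)$. Since $\tau$ consists of four triangles of $\mathcal T_j$, we get
$$\|R_{ji}\|_1^2\le C\|v\|_0^2+C\Lambda^2\sum_\tau d(\tau)^2\le C\Lambda^2J(\|v\|_1^2+D_n).$$

For $j=1$, there are at most $C$ nodal values, each bounded by $\|v\|_\infty+\Lambda d_1(z)$. The same final bound follows from (3.2) and (3.6).

Summing over the $IJ$ steps, we can apply Lemma 2.1 with $C_1=C\Lambda^2J^2$. □

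We now construct two shrinking maps. The first one applies to arbitrary convex sets. The second one is a version of the interpolation operator of [13] and [1].

**Lemma 3.1.** *Let $w\in K$ and $v\in V_J$.*

*(a) If $B(w(x)+v(x),\eta)\subset Q(x)$ for some $\eta>0$ and all $x\in N_J$, then $(w,v)$ has a shrinking map with $\Lambda=m(1+\|v\|_\infty/\eta)$.*

*(b) If $B(w(x),2|v(x)|)\subset Q(x)$ for all $x\in N_J$, then $(w,v)$ has a shrinking map with $\Lambda=\sqrt m$. The same holds if $w+v\in K$ and every $Q(x)$ is a product of intervals.*

*Proof.* Let $\hat Y$ be the smallest product of intervals containing $Y$. In the situation of (T2), we put $q=w(x)+v(x)-p$, and note that $q\in Y'$.

(a) Let $o(Y)$ be the center of $\hat Y$, and let $a(Y)$ be half the sum of its $m$ side lengths. Every point of $Y$ lies within $a(Y)$ of $o(Y)$, and $a(Y)\le\frac m2\operatorname{diam}Y$. Define
$$\theta(Y)=\big(1-2a(Y)/\eta\big)^+,\qquad T(Y)=\theta(Y)\,o(Y).$$
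If $v(x)\in Y$, then $|T(Y)-v(x)|\le a(Y)(1+2\|v\|_\infty/\eta)$. This gives (T1).

For (T2), write $o,a,\theta$ and $o',a',\theta'$ for the quantities associated with $Y$ and $Y'$. Since the boxes are nested, $|o-o'|\le a-a'$ and $\theta\le\theta'$. If $\theta'=0$, then $T(Y)=T(Y')=0$. Otherwise,
$$|o'-q|\le a'\le\eta/2,\qquad\theta|o'-o|\le(\theta'-\theta)\eta/2.$$
The second inequality is trivial if $\theta=0$, and follows from $a-a'=(\theta'-\theta)\eta/2$ if $\theta>0$. Consequently, both
$$T(Y')=\theta'o'\quad\text{and}\quad T(Y')-T(Y)=(\theta'-\theta)o'+\theta(o'-o)$$
have the form $t(q+\zeta)$ with $0\le t\le1$ and $|\zeta|\le\eta$. Since $p$ and $p+q+\zeta$ lie in $Q(x)$, so does $p+t(q+\zeta)$.

(b) Let $T(Y)$ be the point of $\hat Y$ nearest to the origin. Then (T1) holds with $\Lambda=\sqrt m$. Let $\xi$ be $T(Y')$ or $T(Y')-T(Y)$. Each coordinate of $\xi$ lies between zero and the corresponding coordinate of any point of $Y'$. For products of intervals, we apply this to the point $q$ and obtain $p+\xi\in Q(x)$.

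In the other case, we have $|\xi|\le|v(x)|$. If $|p-w(x)|\ge|v(x)|$, then $0\in Y'$ and $\xi=0$. If not, then $|p+\xi-w(x)|\le2|v(x)|$. Either way, $p+\xi\in Q(x)$. □

**Theorem 3.1.** *Let $F$ satisfy (2.1), and let $K$ be given by (3.3). Assume that there are $\hat u\in V_J$ and $r>0$ such that*
$$B(\hat u(x),r)\subset Q(x)\qquad\text{for all }x\in N_J.\tag{3.7}$$
*Given $u^0\in K$, put $M=r^{-1}\max\{F(\hat u)-F(u),E_0\}$. Then Algorithm 3.1, with (E) or (R), satisfies*
$$\tfrac\alpha2\|u^n-u\|_1^2\le E_n\le\frac{CJ^2(E_0+JM^2)}{n},\qquad n\ge1,$$
*where $C$ depends only on $\mathcal T_1$, $I$, $m$, $\alpha$ and $\beta$.*

*Proof.* We may assume that $E_n>0$. We compare $u^n$ with a point whose margin is proportional to the current error. Put
$$t=\frac{E_n}{2Mr}\le\frac12,\qquad\tilde u=(1-t)u+t\hat u,\qquad v=\tilde u-u^n.$$
By convexity, $F(\tilde u)-F(u)\le E_n/2$, and $B(\tilde u(x),\eta)\subset Q(x)$ with $\eta=tr=E_n/(2M)$.

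From (2.3) and (3.2), we have $\|v\|_\infty^2\le CJE_n$. Lemma 3.1(a) then gives a shrinking map with $\Lambda^2\le C(1+JM^2/E_n)$. By Proposition 3.1,
$$E_n/2\le F(u^n)-F(\tilde u)\le CJ^2(1+JM^2/E_n)D_n.$$
Thus $E_n^2\le AD_n$, with $A=CJ^2(E_0+JM^2)$. As long as $E_{n+1}>0$, it follows that $E_{n+1}^{-1}-E_n^{-1}\ge D_n/E_n^2\ge1/A$. Hence $E_n\le A/n$. □

**Remark 3.1.** 1) If all the sets $Q(x)$ contain a fixed ball centered at the origin, we can take $\hat u=0$. The theorem also applies to Signorini's problem in plane linear elasticity, with $\Gamma_D\neq\emptyset$ and arbitrarily varying normals, whenever (3.7) holds.

2) Even without (3.7), we have $E_{n+1}\le(1-ch^2)E_n$. To see this, split $v=u-u^n$ into its colors on level $J$, and take $u_{ji}=0$ for $j<J$. By (3.1), Lemma 2.1 applies with $C_1=Ch^{-2}$. The same estimate holds for the Gauss–Seidel method, in which the coarse levels are omitted.

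## 4 Lower bound for smooth convex sets

In this section $\Gamma_D=\emptyset$, $m\ge2$, and $Q(x)=Q$ for all $x$. The set $Q$ is compact and convex, with nonempty interior and $C^\infty$ boundary.

**Assumption 4.1.** *The function $g\in C^\infty(\bar\Omega;\mathbf R^m)$ takes its values in $\partial Q$. The outer unit normal $\nu(x)$ of $Q$ at $g(x)$ is not constant in $\Omega$, and its normal derivative vanishes on $\partial\Omega$.*

Such functions exist for every $Q$ and $\Omega$. It suffices to compose a smooth curve in $\partial Q$, along which the normal varies, with a suitable function in $C_c^\infty(\Omega)$. For the unit disc and the unit square, an analytic example is $g=(\cos\varphi,\sin\varphi)$ with $\varphi=\cos\pi x_1$.

The function $g$ minimizes $\frac12\|y-g\|_1^2+\int_\Omega\nu\cdot(g-y)$ among the functions with values in $Q$. We discretize this problem by interpolating $g$ and using the vertex quadrature $\int_hf=\int_\Omega L_Jf$:
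$$F(y)=\tfrac12\|y-L_Jg\|_1^2+\int_h\nu\cdot(g-y).\tag{4.1}$$
Both terms are nonnegative on $K$. Hence $u=L_Jg$, $F(u)=0$, and
$$\langle F'(y),w\rangle=(y-u,w)_1-\int_h\nu\cdot w.$$
From now on, the constants may also depend on $Q$ and $g$.

**Theorem 4.1.** *Under Assumption 4.1, let $F$ be given by (4.1). There are $\kappa,c,C>0$, independent of $J$ and $n$, such that Algorithm 3.1, with (E) or (R), satisfies*
$$\frac c{J^6n}\le\sup\{E_n:\ u^0\in K,\ E_0\le1\}\le\frac{CJ^3}n\qquad\text{for }1\le n\le\kappa J^{-6}h^{-2}.$$
*The lower bound is attained by an initial approximation, depending on $n$, for which $E_n\ge cE_0$.*

A coarse nodal correction cannot move the iterate along $\partial Q$ without also moving it in the normal direction. We show that the normal motion is controlled by the decrease of the energy. We first quantify the geometric fact.

**Lemma 4.1.** *There is a nonzero $\psi\in C_c^\infty(\Omega;\mathbf R^m)$, with $\psi\cdot\nu=0$, such that for all $j$ and $i$,*
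$$\Big|\int_\Omega\psi\cdot w\Big|\le Ch_j^{-1}\int_\Omega|\nu\cdot w|,\qquad w\in V_{ji}.$$

*Proof.* We may assume that $O=\{x\in\Omega:\partial_1\nu(x)\ne0\}$ is nonempty. Let $W(x)$ be the span of all the vectors $\partial^\gamma\nu(x)$, $|\gamma|\ge0$. Choose $x_0\in O$ at which $\dim W$ is maximal over $O$. Choose a basis of $W(x_0)$ consisting of derivatives of order at most $k$, with $k\ge1$.

These derivatives remain independent on the closure of a small disc $O_0\Subset O$ centered at $x_0$. By maximality, they span $W(x)$ there. Hence, for $f=\nu\cdot\xi$, and uniformly in $\xi\in\mathbf R^m$,
$$\sum_{|\gamma|=k+1}|\partial^\gamma f(x)|\le CS(x),\qquad S(x):=\sum_{|\gamma|\le k}|\partial^\gamma f(x)|,\qquad x\in O_0.$$
Gronwall's inequality along segments gives $S(x)\le CS(x')$ for $x,x'\in O_0$.

Take $\psi=\zeta\,\partial_1\nu$ with a nonzero $\zeta\in C_c^\infty(O_0)$. Since $|\nu|=1$, we have $\psi\cdot\nu=0$. The basis functions of one color do not overlap, so it suffices to prove
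$$\Big|\int_\Omega\zeta\phi_{jz}\,\partial_1f\Big|\le Ch_j^{-1}\int_\Omega\phi_{jz}|f|\tag{4.2}$$
when $\omega_{jz}$ meets the support of $\zeta$.

If $j\ge j_0$, with $j_0$ large and fixed, then $\omega_{jz}\subset O_0$. Let $f_k$ be the Taylor polynomial of $f$ of degree $k$ at $z$, and put
$$A=\sum_{|\gamma|\le k}h_j^{|\gamma|}|\partial^\gamma f(z)|\ge h_j^kS(z).$$
On $\omega_{jz}$, we have
$$|f-f_k|+h_j|\nabla(f-f_k)|\le Ch_j^{k+1}S(z)\le Ch_jA.$$
By scaling and the equivalence of norms on polynomials, $\int\phi_{jz}|f_k|\ge ch_j^2A$. After increasing $j_0$, we get $\int\phi_{jz}|f|\ge ch_j^2A$. Since $|\partial_1f|\le CA/h_j$ on $\omega_{jz}$, (4.2) follows.

There are finitely many pairs $(j,z)$ with $j<j_0$. For each of them, both sides of (4.2) are seminorms in $\xi$. If the right side vanishes, then $f=0$ wherever $\phi_{jz}>0$, and the left side vanishes too. Thus (4.2) holds for these pairs with some constant. □

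**Lemma 4.2.** *If $e\in V_J$ and $\chi$ is a scalar continuous piecewise linear function on $\mathcal T_j$, $j\le J$, then*
$$\big|(e,L_j(\chi\nu))_1-(L_J(\nu\cdot e),\chi)_1\big|\le C\|e\|_1\|\chi\|_0.$$

*Proof.* The interpolation estimate on each triangle gives
$$\|\chi\nu-L_j(\chi\nu)\|_1\le Ch_j\|\chi\|_1,\qquad\|\nu\cdot e-L_J(\nu\cdot e)\|_1\le Ch\|e\|_1.$$
Since $h\|\chi\|_1\le h_j\|\chi\|_1\le C\|\chi\|_0$, we may drop both interpolation operators. We then integrate by parts. The boundary term vanishes by Assumption 4.1, and we obtain
$$(e,\chi\nu)_1-(\nu\cdot e,\chi)_1=\int_\Omega\chi\,(2\nabla e:\nabla\nu+e\cdot\Delta\nu).$$
The right side is bounded by $C\|e\|_1\|\chi\|_0$. □

Let $b$ be the signed distance to $\partial Q$, positive inside $Q$. It is concave, it is smooth near $\partial Q$, and $\nabla b(g)=-\nu$. Therefore, for small $|\xi|$, the function $G(x,\xi)=b(g(x)+\xi)+\nu(x)\cdot\xi$ satisfies
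$$|G|+|\nabla_xG|\le C|\xi|^2,\qquad|\nabla_\xi G|\le C|\xi|.\tag{4.3}$$

The main estimate bounds the tangential motion during one cycle.

**Proposition 4.1.** *There is $\delta_0\in(0,\frac12)$, independent of $J$, such that if*
$$h\le\delta\le\delta_0,\qquad JE_n\le\delta^2,\qquad J^2D_n\le\delta^4,$$
*then*
$$\Big|\int_\Omega\psi\cdot(u^{n+1}-u^n)\Big|\le C\delta^3.$$

*Proof.* Write $e=u^n-u$. By (2.3), (2.4), (3.1) and (3.2),
$$\|e\|_1+\|e\|_\infty\le C\delta,\qquad\|w_{ji}\|_1+\|w_{ji}\|_\infty+h_j^{-1}\|w_{ji}\|_0\le C\delta^2/J.\tag{4.4}$$
In particular, every intermediate approximation $y$ of the cycle satisfies $\|y-u^n\|_1+\|y-u^n\|_\infty\le C\delta^2$. We take $\delta_0$ so small that (4.3) applies to all the points used below.

*Step 1. The iterate is very close to the boundary.* Put $\rho=L_J(b(u^n))\ge0$ and $\sigma=L_J(\nu\cdot e)$. We prove that
$$\int_\Omega\rho\le C\delta^4,\qquad\|\sigma\|_1\le C\delta^2.\tag{4.5}$$

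At each fine node, $\rho+\sigma=G(x,e(x))$. By (4.3), the values of this function at two adjacent nodes $x,x'$ differ by at most $C\|e\|_\infty(|e(x)-e(x')|+h|e(x)|)$. Hence
$$\|\rho+\sigma\|_1\le C\|e\|_\infty\|e\|_1\le C\delta^2.\tag{4.6}$$

Let $v=\theta L_J(\rho\nu)$, with a constant $0<\theta\le\frac12$ to be chosen. Then $B(u^n(x),2|v(x)|)\subset Q$ at each node. By Lemma 3.1(b) and Proposition 3.1,
$$\theta\int_\Omega\rho-(e,v)_1-\tfrac12\|v\|_1^2=F(u^n)-F(u^n+v)\le CJ^2D_n\le C\delta^4.$$
We have $\|v\|_1\le C\theta\|\rho\|_1$. Also, by Lemma 4.2 and (4.6),
$$-(e,v)_1\ge\theta\big(\|\rho\|_1^2-C\delta^2\|\rho\|_1-C\delta\|\rho\|_0\big).$$
The Gagliardo–Nirenberg inequality in the plane [10] states that $\|\rho\|_0^2\le C\|\rho\|_{L^1}\|\rho\|_1$. It gives
$$C\delta\|\rho\|_0\le\tfrac12\int_\Omega\rho+C'\delta^2\|\rho\|_1.$$
Fixing $\theta$ small and using Young's inequality, we obtain $\int_\Omega\rho+\|\rho\|_1^2\le C\delta^4$. Together with (4.6), this proves (4.5).

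*Step 2. The fine levels control the residual.* Let $\ell\le J$ be the level with $\delta/2<h_\ell\le\delta$. We prove that
$$|(e,w)_1|\le C\delta^2[w]_j,\qquad w\in V_j,\quad j\ge\ell.\tag{4.7}$$

Write $w=L_j(\chi\nu)+t$, where $\chi=L_j(\nu\cdot w)$. Then $t(z)\cdot\nu(z)=0$ for $z\in N_j$. By Lemma 4.2, (4.5) and (3.1),
$$|(e,L_j(\chi\nu))_1|\le C\delta^2\|\chi\|_1+C\delta\|\chi\|_0\le C\delta^2[w]_j.$$

For the tangential part, it suffices to treat one color, so let $t\in V_{ji}$. Let $y$ be the approximation just after step $(j,i)$. With a large constant $A$, define $\tilde t\in V_{ji}$ by
$$\tilde t(z)=t(z)-A\delta|t(z)|\,\nu(z).$$

For both (E) and (R), the condition $w_{ji}(z)+\xi\in Q_j(z)$ consists of finitely many conditions $q+\vartheta\xi\in Q$, with $q\in Q$ and $0<\vartheta\le1$. For (E), we have $q=y(x)$ and $\vartheta=\phi_{jz}(x)$. For (R), we have $q=p+w_{ji}(z)$ and $\vartheta=1$, with $p$ as in (3.4). By (4.4) and $h_j\le\delta$, all these points satisfy $|q-g(z)|\le C\delta$.

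If $q\in\partial Q$, the outer normal at $q$ is therefore within $C\delta$ of $\nu(z)$. For $A$ large, its scalar product with $\tilde t(z)$ is negative unless $t(z)=0$. It follows that $w_{ji}+s\tilde t\in K_{ji}$ for small $s>0$. By the optimality of $w_{ji}$,
$$0\le\langle F'(y),\tilde t\rangle=(e,t)_1+(e,\tilde t-t)_1+(y-u^n,\tilde t)_1-\int_h\nu\cdot\tilde t.$$

The second and third terms on the right are bounded in absolute value by $C\delta^2[t]_j$, by (4.4). So is the fourth, because $|\nu\cdot\tilde t|\le C\delta|t(z)|$ on $\omega_{jz}$ for $z\in N_{ji}$, and $\sum_zh_j^2|t(z)|\le Ch_j[t]_j$. Thus $(e,t)_1\ge-C\delta^2[t]_j$. Replacing $t$ by $-t$ completes the proof of (4.7).

If $j<\ell$, we apply (4.7) on level $\ell$, using $[w_{ji}]_\ell\le C\delta^{-1}\|w_{ji}\|_0$. In view of (4.4), we obtain on every level
$$|(e,w_{ji})_1|\le C\delta^3(\delta+h_j)/J.\tag{4.8}$$

*Step 3. The normal motion is small.* Put $\Delta_j=\delta^4+\delta^3h_j/J$. Let $y$ be any approximation reached up to the end of level $j$. Then $y-u^n$ is a sum of corrections from levels $k\ge j$. By (4.8) and (4.4),
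$$|(e,y-u^n)_1|\le C\Delta_j,\qquad\delta\|y-u^n\|_0\le C\Delta_j.$$
Since $F(y)\le F(u^n)$, we have $\langle F'(u^n),y-u^n\rangle\le0$. Therefore
$$\int_h\nu\cdot(y-u^n)\ge-C\Delta_j.\tag{4.9}$$

On the other hand, concavity gives $0\le b(y)\le b(u^n)+\nabla b(u^n)\cdot(y-u^n)$ at each fine node. Since $|\nabla b(u^n)+\nu|\le C|e|$ there, we have
$$\nu\cdot(y-u^n)\le\rho+C|e|\,|y-u^n|.$$
By (4.5) and (4.4), it follows that $\int_h(\nu\cdot(y-u^n))^+\le C\Delta_j$. Together with (4.9), this yields $\int_h|\nu\cdot(y-u^n)|\le C\Delta_j$.

We apply this bound just before and just after step $(j,i)$. As $\nu$ is Lipschitz and $h\le\delta$, we get
$$\int_\Omega|\nu\cdot w_{ji}|\le\int_h|\nu\cdot w_{ji}|+Ch\|w_{ji}\|_0\le C\Delta_j.\tag{4.10}$$

*Step 4. Summation over the levels.* We use (4.4) for $j\ge\ell$, and Lemma 4.1 with (4.10) for $j<\ell$. This gives
$$\Big|\int_\Omega\psi\cdot(u^{n+1}-u^n)\Big|\le C\sum_{j\ge\ell}\frac{h_j\delta^2}J+C\sum_{j<\ell}\Big(\frac{\delta^4}{h_j}+\frac{\delta^3}J\Big)\le C\delta^3.\qquad\square$$

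*Proof of Theorem 4.1.* For the upper bound, we apply Theorem 3.1 with $\hat u$ constant and equal to an interior point of $Q$. Then $M\le C$.

For the lower bound, put $\varepsilon^2=\kappa/(J^6n)$, where $\kappa>0$ will be chosen small. The restriction on $n$ gives $h\le\varepsilon$. Let
$$u^0=L_J(g+\varepsilon\psi-A\varepsilon^2\nu).$$
By (4.3) and $\psi\cdot\nu=0$, we have $b(u^0)\ge A\varepsilon^2-C(\varepsilon^2+A^2\varepsilon^4)$ at the nodes. We fix $A$ large. For small $\kappa$, it follows that $u^0\in K$ and $E_0\le C_0\varepsilon^2\le1$, where $C_0\ge1$ is independent of $\kappa$.

Put $\mu_k=\int_\Omega\psi\cdot(u^k-u)$. For small $\kappa$,
$$\mu_0\ge\varepsilon\big(\|\psi\|_0^2-Ch^2-C\varepsilon\big)\ge\tfrac12\varepsilon\|\psi\|_0^2.$$

For cycle $k$, we take
$$\delta_k=\sqrt J\max\big\{\sqrt{C_0}\,\varepsilon,\ D_k^{1/4}\big\}.$$
Then $\delta_k\ge h$, $JE_k\le\delta_k^2$ and $J^2D_k\le\delta_k^4$. Since $D_k\le C_0\varepsilon^2$, we also have $\delta_k\le C(J\varepsilon)^{1/2}\le C\kappa^{1/4}\le\delta_0$. Thus Proposition 4.1 applies to every cycle. By $\sum_kD_k\le C_0\varepsilon^2$ and Hölder's inequality,
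$$|\mu_n-\mu_0|\le C\sum_{k<n}\delta_k^3\le CJ^{3/2}\big(n\varepsilon^3+n^{1/4}\varepsilon^{3/2}\big)\le C(\kappa+\kappa^{1/4})\varepsilon.$$

We now fix $\kappa$ so small that $\mu_n\ge\frac14\varepsilon\|\psi\|_0^2$. Then $\|u^n-u\|_0\ge c\varepsilon$, and so $E_n\ge c\varepsilon^2$. This gives both $E_n\ge c/(J^6n)$ and $E_n\ge cE_0$. □

We close this section by comparing these rates with those for obstacle problems. For large $J$, take $n=\lfloor\kappa J^{-6}h^{-2}\rfloor$ in Theorem 4.1. Then $E_n\ge cE_0$, so any global contraction factor for the energy in problem (4.1) is at least $1-CJ^6h^2$. The bound of [2] for two obstacles is $1-1/(1+CJ^3)$.

For the same $n$, we have $E_n\ge ch^2$. By Remark 3.1, the Gauss–Seidel method alone goes from $E_0\le1$ to this accuracy in $CJh^{-2}$ sweeps. At this accuracy, the coarse levels therefore gain at most a power of $J$ in the worst case.

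The powers of $J$ in our two bounds do not match, and we make no claim in three space dimensions, where (3.2) fails. The lower bound concerns Algorithm 3.1. It does not cover methods whose coarse spaces are adapted to the normals, such as those in [8] and [6].

## 5 Appendix

Property 3.1 of [1] asks that $L_J(\theta v+(1-\theta)w)\in K$ for all $v,w\in K$ and all continuous, piecewise smooth scalar functions $\theta$ with $0\le\theta\le1$. Every set (3.3) has this property.

Conversely, let $K$ be a nonempty closed convex set with this property. Taking $\theta=\phi_{Jx}$, we can replace a single nodal value of $w$ by that of $v$ without leaving $K$. Hence $K$ is the product of its nodal projections $Q(x)$, and these are closed and convex.

For $m=1$, the sets $Q(x)$ are intervals. Lemma 3.1(b) and Proposition 3.1, with $v=u-u^n$, then give
$$E_{n+1}\le(1-cJ^{-2})E_n$$
for Algorithm 3.1 and every functional satisfying (2.1). Thus a linear rate with polynomial dependence on $J$ holds for the whole class in the scalar case. By Theorem 4.1, it fails for every $m\ge2$.

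Finally, we show that hypothesis (3.7) cannot simply be dropped from Theorem 3.1. Let $m=2$, $\Gamma_D=\emptyset$ and $F(y)=\frac12\|y\|_1^2$. Define
$$u^0(x)=\begin{cases}(1,0)&\text{if }x\in N_{J-1},\\(1,h)&\text{if }x\in N_J\setminus N_{J-1},\end{cases}\qquad Q(x)=\mathbf R\,u^0(x).$$
Then $K$ is a linear space, $u=0$ and $E_0\le C$.

If $w\in K\cap V_{J-1}$, its second component vanishes at the nodes of $\mathcal T_{J-1}$, and hence everywhere. Its first component then vanishes at all the edge midpoints of $\mathcal T_{J-1}$, so $w=0$. Consequently, all coarse corrections are zero. By (3.1) and (2.4),
$$\|u^n-u^0\|_0\le Ch\sum_{k<n}D_k^{1/2}\le Ch\sqrt n.$$
Therefore $E_n\ge c$ for all $n\le ch^{-2}$.
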